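# A Criterion for Local Universal Approximation by Superpositions of Arbitrary C² Operations on a Manifold, and Undecidability of the Global Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider an arbitrary family of $C^2$ operations on a manifold of any dimension, together with all constants. Neither addition nor multiplication by numbers is assumed. We prove that their superpositions approximate all continuous operations on some open set if and only if three conditions, called mixing, gain and nonlinearity, hold at one point. Equivalently, at some point every linear map is the derivative of a superposition, and no chart makes all superpositions linear.

Approximation on the whole space is a different problem. For four integer polynomials on the real line it encodes Hilbert's tenth problem over $\mathbf Q$. By the recent negative solution of that problem, it is undecidable.

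**Keywords**—Superposition, Functional completeness, Universal approximation, Analog circuits, Hilbert's tenth problem.

## 1. INTRODUCTION

In mathematical terms, this paper gives a counterpart for smooth operations of the completeness criteria of Post [1] and Rosenberg [2]. Those criteria tell which operations on a finite set generate all the others. Here the finite set becomes a manifold, and exact representation becomes uniform approximation.

In applied terms, the question is which devices suffice to build a universal analog computer. The devices may have several inputs and vector signals. We may connect outputs to inputs and supply constant signals, and nothing else.

When all linear operations are among the devices, the answer is known.

**GORBAN'S THEOREM.** (See [3].) *Superpositions of constants, linear functions and any one non-affine continuous function are dense in $C(\mathbf R^n)$ for every $n$.*

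Related forms are due to de Leeuw and Katznelson [4] and Kreinovich [5]. There are also criteria for one hidden layer [6], for complex networks [7], and for definable networks with multivariate nonlinearities [8]. All of them take linear operations as given. Results without a linear structure concern particular operations, such as the lattice operations [9] or $xy$ and $1-x$ [10]. In universal algebra, a simple algebra with a Mal'cev operation is either affine or interpolates on all finite sets (see [11]), but this does not give uniform approximation.

We ask what is needed when no operation is given in advance. For $C^2$ devices, the answer is that *they are universal in some open range of signals exactly when, at some operating point, their circuits mix two signals invertibly, have small-signal gains whose convex hull contains every matrix, and cannot all be made linear by a change of coordinates.*

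The proof yields a converse of Gorban's theorem: every such family contains all linear operations in infinitesimal form. It also shows that finitely many of the devices suffice, and that the property survives small $C^1$ errors in them.

Most of the work concerns vector signals. For sufficiency, we must cancel gains that do not commute, without having addition. For necessity, we must extract invertible derivatives from approximations that are only uniform.

Section 2 states the criterion, and Sections 3 and 4 prove it. Section 5 turns to the whole space. There we show that in negative curvature the geodesic midpoint and point reflection are universal with no activation function. We then show that no algorithm recognizes universality on the whole line.

## 2. THE CRITERION

Let $M$ be a smooth manifold of dimension $d\ge1$. A *gate* is a continuous map from an open subset of some $M^k$ to $M$. Fix a family $\mathcal F$ of gates. A *circuit* is a superposition of gates of $\mathcal F$, coordinate projections and constant maps. It is defined wherever all its gates are defined.

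The family is *universal on* an open set $U\subseteq M$ if, for every $n$ and every compact $K\subset U^n$, every continuous map $K\to U$ is a uniform limit of circuits defined on $K$. Intermediate signals may leave $U$. This property passes to open subsets of $U$. The family is *locally universal* if it is universal on some nonempty open set.

A circuit $t$ *fixes* $p$ if $t(p,\dots,p)=p$. For $C^2$ gates put
$$S=S_p=\{Dg(p): g\text{ is a circuit of one variable fixing }p\}.$$
In coordinates, $S$ is a multiplicative semigroup in the space $\mathrm{Mat}$ of real $d\times d$ matrices. It contains $0$ and $I$. We write $\partial_i t\in\mathrm{Mat}$ for the derivative of $t$ in its $i$th variable. Consider the following conditions at $p$.

- **(M)** *Mixing.* Some circuit $f(x,y)$ fixes $p$, and both $A=\partial_1f(p,p)$ and $B=\partial_2f(p,p)$ are invertible.
- **(G)** *Gain.* The convex hull $\operatorname{conv}S$ is all of $\mathrm{Mat}$.
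- **(N)** *Nonlinearity.* There is no $C^1$ chart centered at $p$ in which every circuit fixing $p$ is linear near $(p,\dots,p)$. The neighborhood may depend on the circuit.

**THEOREM 1.** *For a family of $C^2$ gates, the following are equivalent.*

1. *The family is locally universal.*
2. *Conditions (M), (G) and (N) hold at some point $p$.*
3. *At some point $p$, condition (N) holds and, for every $n$, every linear map $(T_pM)^n\to T_pM$ is the derivative of a circuit fixing $p$.*

*In statements 2 and 3, the family is universal on a neighborhood of $p$.*

None of the three conditions can be dropped. All smooth gates of one variable violate only (M). Complex polynomials on $\mathbf C=\mathbf R^2$ violate only (G), although they interpolate any finite data. All linear gates violate only (N). For $d=1$, condition (G) says that some circuit fixing $p$ has slope less than $-1$.

Both halves of the proof use the following construction. Assume (M), and take coordinates with $p=0$. For $x$ in a small ball $W$ about $0$, solve $f(0,c)=x$ and $f(x,c')=0$ by the implicit function theorem. The circuits $\tau_x=f(\cdot,c)$ and $\rho_x=f(\cdot,c')$ satisfy $\tau_x(0)=x$ and $\rho_x(x)=0$. The matrices
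$$P(x)=D\tau_x(0),\qquad Q(x)=D\rho_x(x)$$
are invertible, are $C^1$ in $x$, and equal $A$ at $x=0$.

Let $t$ be a circuit, $x\in W^n$ and $t(x)\in W$. Freeze all variables but the $i$th, and compose with $\tau_{x_i}$ and $\rho_{t(x)}$. This gives
$$Q(t(x))\,\partial_it(x)\,P(x_i)\in S.\tag{1}$$

For matrices, $|\cdot|$ denotes the Frobenius norm and $\|\cdot\|$ the operator norm.

## 3. SUFFICIENCY OF THE CONDITIONS

In Lemmas 1–3 the gates are $C^2$, and (M), (G), (N) hold at $p=0$. Substitution into $f$ gives $AS+BS\subseteq S$. Since $0\in S$, induction gives
$$\sum_{j=1}^m B^{j-1}A\,s_j\in S\qquad(s_j\in S).\tag{2}$$

**LEMMA 1.** *The set $S$ contains a $C^1$ arc with nonzero velocity.*

**PROOF.** Suppose not. Then every $C^1$ map into $S$ is locally constant. Formula (1) with $t=\mathrm{id}$ gives $QP=A^2$. Hence, for every circuit $t$ fixing $0$, the matrix $P(t(x))^{-1}\partial_it(x)P(x_i)$ is a constant $L_i$ near $0$.

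Let $\omega=P^{-1}dx$, an $\mathbf R^d$-valued form, and let $\pi_i$ be the projections. Near $0$ we then have
$$t^*\omega=\sum_iL_i\,\pi_i^*\omega.\tag{3}$$
Take $t=f$, apply the exterior derivative, and evaluate on the vectors $(u,0)$ and $(0,v)$. The right side vanishes, so $d\omega(\partial_1f\,u,\partial_2f\,v)=0$. By (M), $d\omega=0$ near $0$.

Thus $\omega=d\theta$ for a chart $\theta$ with $\theta(0)=0$. Integrating (3) gives $\theta(t(x))=\sum L_i\theta(x_i)$ near $0$. This contradicts (N). ∎

**LEMMA 2.** *The interior $O$ of $S$ is nonempty.*

**PROOF.** Let $\gamma$ be an arc in $S$ with $\gamma'(0)=X\ne0$. For $s,s'\in S$, the arc $s\gamma s'$ lies in $S$. By (G), $S$ spans $\mathrm{Mat}$, and hence so do the velocities $sXs'$.

We can therefore choose arcs $\gamma_1,\dots,\gamma_{d^2}$ in $S$, one after another, so that the matrices $B^{j-1}A\gamma_j'(0)$ are linearly independent. The map $(r_j)\mapsto\sum B^{j-1}A\gamma_j(r_j)$ is a local diffeomorphism at $0$. By (2), its values lie in $S$. ∎

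The next lemma removes the convex hull from (G). As in the Shapley–Folkman lemma, the idea is that a sum of many small sets is nearly convex. Our summands have very different shapes, so we first discard those that dominate.

**LEMMA 3.** *We have $S=\mathrm{Mat}$.*

**PROOF.** We first show that $0\in O$. Since $AO+BS\subseteq O$, condition (G) gives $\operatorname{conv}O=\mathrm{Mat}$. Hence there is a random matrix $\xi$ with mean zero that takes finitely many values, all in $O$. Let $R$ bound their Frobenius norms, and let the Frobenius balls of radius $r>0$ about them lie in $O$. Fix $\delta\in(0,1)$ with $\delta R\sqrt d<r$.

Consider the $2^n$ words $w$ of length $n$ in $A,B$. They are counted separately even when their products agree. For any set $\mathcal W$ of these words, induction on $n$ gives
$$\sum_{w\in\mathcal W}w\,s_w\in S\qquad(s_w\in S).\tag{4}$$
For nonempty $\mathcal W$ put $\Gamma=\sum_{w\in\mathcal W}ww^T$ and $u_w=\Gamma^{-1/2}w$. Then $\sum u_wu_w^T=I$, and
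$$\min(|\det A|,|\det B|)^{2n}\le\det\Gamma\le(\|A\|^2+\|B\|^2)^{dn}.$$

Start with all the words. While some $\|u_w\|>\delta$, remove that word and recompute $\Gamma$. Each removal multiplies $\det\Gamma$ by $\det(I-u_wu_w^T)\le1-\delta^2$. By the bounds above, only $O(n)$ removals can leave a nonempty set. For large $n$ this is fewer than $2^n-1$. So the process stops at a nonempty $\mathcal W$ with all $\|u_w\|\le\delta$.

Take independent copies $\xi_w$ of $\xi$ and put $Z=\sum u_w\xi_w$. Then
$$\mathbf E|Z|^2=\sum\mathbf E|u_w\xi_w|^2\le R^2\sum|u_w|^2=R^2d.$$
Fix an outcome with $|Z|\le R\sqrt d$, and put $s_w=\xi_w-u_w^TZ$. By the choice of $\delta$, each $s_w$ lies in $O$. Also $\sum u_ws_w=0$, so $\sum ws_w=0$. Varying one $s_w$ in (4) shows that $0\in O$.

Thus $S$ contains every matrix of norm at most some $\varepsilon>0$. By (G), the numbers $a^Tsb$, with $s\in S$ and unit vectors $a,b$, are unbounded. For vectors $x,y$ of length at most $\varepsilon$,
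$$(a^Tsb)\,xy^T=(xa^T)\,s\,(by^T)\in S.$$
So $S$ contains all matrices of rank at most one. Every matrix is a sum of $d$ such matrices. Since the coefficients in (2) are invertible, (2) completes the proof. ∎

It follows that every linear map is the derivative of a circuit $f(g_1(x_1),f(g_2(x_2),\dots,f(g_n(x_n),0)\dots))$. So statement 2 of Theorem 1 implies statement 3 at the same point. The next step allows merely continuous gates.

**THEOREM 2.** *Let the gates be continuous, and let (N) hold at $p$. Suppose that every linear map $(T_pM)^n\to T_pM$, $n\ge1$, is the derivative of a circuit that fixes $p$ and is $C^2$ near $(p,\dots,p)$. Then the family is universal on a neighborhood of $p$.*

**PROOF.** Take $p=0$. We use the classical linearization of Koenigs (see [12]). Let $k$ be $C^2$, with $k(0)=0$ and $Dk(0)=I/2$. On a small ball its iterates satisfy $|k^j(x)|\le(2/3)^j|x|$. The derivative of $2^jk^j$ is the product of the factors $2Dk(k^i(x))=I+O((2/3)^i)$, $i<j$. Hence $2^jk^j$ converges in $C^1$ to a map $\psi$ with $\psi(0)=0$, $D\psi(0)=I$ and $\psi\circ k=\psi/2$.

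Apply this to a circuit $k$ with derivative $I/2$. Let $V$ be a ball about $0$ on which the convergence holds and $\psi$ is a chart. Apply it also to the local inverse of a circuit $h$ with derivative $2I$. Call the resulting chart $\chi$, and let $\varphi=\chi^{-1}$ on a small ball $D$ about $0$. Then
$$h^j(\varphi(2^{-j}y))=\varphi(y)\qquad(y\in D).$$

Fix a compact $K\subset V^n$. Let $E\subseteq C(K,\mathbf R)$ be the closed linear span of the components of all maps $\psi\circ t$, where $t$ is a circuit with $t(K)\subset V$. Then $E$ contains the constants and separates points. We claim that
$$u\in E^d,\ u(K)\subset D\quad\Longrightarrow\quad\varphi\circ u\text{ is a uniform limit of circuits.}\tag{5}$$
It suffices to treat $u=L(\psi\circ t_1,\dots,\psi\circ t_m)$ with $L$ linear. Take a circuit $\ell$ fixing $0$ with derivative $L$, and put $z_j=\ell(k^j\circ t_1,\dots,k^j\circ t_m)$. Then $2^jz_j\to u$ uniformly, and so $2^j\chi(z_j)\to u$. Therefore $h^j(z_j)=\varphi(2^j\chi(z_j))\to\varphi\circ u$, which proves (5).

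For a circuit $t$ of $m$ variables fixing $0$, put
$$\sigma_t(y_1,\dots,y_m)=\psi\bigl(t(\varphi(y_1),\dots,\varphi(y_m))\bigr).$$
Take as its domain a ball $D_t\subseteq D^m$ about $0$ on which the argument of $\psi$ is defined and lies in $V$. By (5), $\sigma_t\circ u\in E^d$ whenever $u\in E^{dm}$ takes values in $D_t$.

Suppose every $\sigma_t$ were affine, and hence linear. The case $t=\mathrm{id}$ would give $\varphi=\psi^{-1}$ near $0$, and the chart $\psi$ would contradict (N). So some component of some $\sigma_t$ is non-affine on a segment. We obtain a continuous non-affine function $\sigma$ on an open interval such that $\sigma\circ u\in E$ for all $u\in E$ with values in that interval.

We finish with the argument of [3,4]. A mollification $\tilde\sigma$ of $\sigma$ has the same property on a slightly smaller interval, because it is a limit of linear combinations of translates. For a narrow enough kernel, $\tilde\sigma''(a)\ne0$ at some interior point $a$. For every $u\in E$,
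$$\tilde\sigma''(a)u^2=\lim_{\varepsilon\to0}\varepsilon^{-2}\bigl[\tilde\sigma(a+\varepsilon u)+\tilde\sigma(a-\varepsilon u)-2\tilde\sigma(a)\bigr]\in E.$$
So $E$ is an algebra, and $E=C(K,\mathbf R)$ by the Stone–Weierstrass theorem. By (5), the family is universal on $V\cap\varphi(D)$. ∎

## 4. NECESSITY OF THE CONDITIONS

In this section the gates are $C^2$, and the family is universal on a coordinate ball $U\subset\mathbf R^d$. We use the following consequence of the Brouwer degree and Sard's theorem.

**(D)** If a $C^1$ map from a closed ball or cube in $\mathbf R^d$ to $\mathbf R^d$ is uniformly close enough to an invertible affine map, then at some interior point its Jacobian is nonzero and has the same sign as that of the affine map.

For $x,y\in U$, let $R(x,y)$ be the set of matrices $\partial_xt(x,c)$, where $t$ is a circuit, $c\in U^m$, $t(x,c)=y$, and the derivative $\partial_ct(x,c)$ in the parameters is surjective. The circuit $t=c$ shows that $0\in R(x,y)$. Let $L(x,y)$ be the linear span of $R(x,y)$. These spaces have two properties.

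**(a)** Every element of $L(x,y)$ extends to a $C^1$ family of elements of $L(x',y')$, for $(x',y')$ near $(x,y)$. To see this, solve $t(x',c)=y'$ for $c$.

**(b)** If a circuit $t$ has surjective derivative at $(y_1,\dots,y_m)\in U^m$ and takes the value $z\in U$ there, then $\partial_jt\cdot L(x,y_j)\subseteq L(x,z)$. To see this, substitute into the $j$th variable and treat the others as parameters. In particular,
$$L(y,z)L(x,y)\subseteq L(x,z).$$

**LEMMA 4.** *There is a nonempty open $X\subseteq U$ such that, for all $x\in X$ and $v\ne0$, the set $\{z:L(x,z)v=\mathbf R^d\}$ is open and dense in $U$.*

**PROOF.** Let $N(x)$ be the common kernel of all $L(x,y)$, $y\in U$. Choose $x_0$ with $\dim N(x_0)$ minimal. Finitely many matrices from the spaces $L(x_0,y)$ have common kernel $N(x_0)$. Extend them by (a), keeping each $y$ fixed. Near $x_0$ their common kernel contains $N(x)$ and has dimension at most $\dim N(x_0)$, so it equals $N(x)$. Thus $N$ is a $C^1$ field of subspaces on a neighborhood $X$ of $x_0$.

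Suppose $N\ne0$ on $X$. Take an embedded arc $x(s)$, $|s|\le a$, tangent to $N$. Take also a closed ball $C\subset U$ and a small vector $e\ne0$. By universality, there is a circuit $t$ such that $h(s,c)=t(x(s),c)$ is as close as we like to $c+se$ on $[-a,a]\times C$. By (D), $\partial_ch(-a,c_0)$ is invertible at some interior point $c_0$.

Wherever $\partial_ch$ is invertible, we have $\partial_xt\in R(x(s),h(s,c))$, and so $\partial_sh=0$. Near such points $h$, and hence $\partial_ch$, does not depend on $s$. The set of $s$ with $\partial_ch(s,c_0)=\partial_ch(-a,c_0)$ is therefore both open and closed in $[-a,a]$. This gives $h(a,c_0)=h(-a,c_0)$, whereas their difference is close to $2ae$. So $N=0$ on $X$.

Now fix $x\in X$ and $v\ne0$. Then $L(x,y)v\ne0$ for some $y$. By (a), there is a regular embedded arc $y(s)$ with $y'(s)\in L(x,y(s))v$.

Given a ball $Z\subseteq U$, choose a circuit $t$ such that $t(y(s_1),\dots,y(s_d))$ is close to an invertible affine map of a cube into $Z$. By (D), at some point the vectors $\partial_jt\cdot y'(s_j)$ form a basis. There $Dt$ is surjective. By (b), these vectors lie in $L(x,z)v$, where $z\in Z$ is the value of $t$. This proves density, and openness follows from (a). ∎

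**LEMMA 5.** *There is a ball $V\subseteq X$ such that $L(x,y)=\mathrm{Mat}$ for all $x,y\in V$.*

**PROOF.** Fix $x_0\in X$ and $v_0\ne0$. By Lemma 4, choose $q\in X$ with $L(x_0,q)v_0=\mathbf R^d$. By (a), $L(y,q)v_0=\mathbf R^d$ for all $y$ near $x_0$. For any $v\ne0$, Lemma 4 gives such a $y$ with $L(q,y)v=\mathbf R^d$. Hence $L(q,q)v=\mathbf R^d$.

So the algebra $L(q,q)$ acts irreducibly. By the Jacobson density theorem [13], it consists of all matrices commuting with a real division algebra $\mathbf D\subseteq\mathrm{Mat}$. In particular, it contains $I$. By (a), on a ball $V\subseteq X$ about $q$ there are matrices $a(y)\in L(q,y)$ and $b(y)\in L(y,q)$ with positive determinants.

Approximate a reflection within $V$ by a circuit $t$. By (D), $\det Dt(y)<0$ at some point with $y,t(y)\in V$. By (b), the matrix $b(t(y))\,Dt(y)\,a(y)$ lies in $L(q,q)$, and its determinant is negative.

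If $\mathbf D\ne\mathbf R$, then $\mathbf D$ contains a complex structure, and matrices commuting with it have nonnegative determinant. Hence $\mathbf D=\mathbf R$ and $L(q,q)=\mathrm{Mat}$. Finally, $L(x,y)\supseteq a(y)L(q,q)b(x)=\mathrm{Mat}$. ∎

**LEMMA 6.** *There is a point $p\in V$ at which (M) holds and $S_p$ spans $\mathrm{Mat}$.*

**PROOF.** Call a tuple of matrices $(T_1,\dots,T_d)$ *transversal* if $T_1w_1,\dots,T_dw_d$ is a basis for some vectors $w_j$. This is an open condition. For a transversal tuple and sets of matrices $R_1,\dots,R_d$, we note two facts.

(α) If, for each $j$, the images of the members of $R_j$ together span $\mathbf R^d$, then $(T_jG_j)$ is transversal for some $G_j\in R_j$. This follows from multilinearity of the determinant.

(β) If each $R_j$ spans $\mathrm{Mat}$ and contains $0$, then $\sum T_jG_j$ is invertible for some $G_j\in R_j$. Indeed, the polarized determinant
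$$\sum_{J\subseteq\{1,\dots,d\}}(-1)^{d-|J|}\det\sum_{j\in J}T_jG_j$$
is multilinear in the $G_j$. It is nonzero at $G_j=w_je_j^T$, where $(e_j)$ is the standard basis. So it is nonzero for some $G_j\in R_j$. One of the partial sums is then invertible, and we replace the other $G_j$ by $0$.

Restrict each of $d$ variables to a segment in $V$ and use (D) as in Lemma 4. This gives a circuit $t$ and a point $y\in V^d$ such that $t(y)\in V$ and $(\partial_jt(y))$ is transversal.

Fix $x\in V$. By Lemma 5 and (α), there are circuits $g_j$ and parameters $c_j$ such that $g_j(x,c_j)=y_j$, each $\partial_cg_j$ is surjective, and $(\partial_jt\cdot\partial_xg_j)$ is transversal. Apply (α) again, now to the blocks of $\partial_cg_j$. It selects one entry $b_j\in U$ of each $c_j$ such that $(\partial_jt\cdot\partial_{b_j}g_j)$ is transversal. Freeze the other parameters and put
$$T(a,b)=t\bigl(g_1(a_1,b_1),\dots,g_d(a_d,b_d)\bigr).$$
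At our point, where all $a_j=x$, both $(\partial_{a_j}T)$ and $(\partial_{b_j}T)$ are transversal.

Fix $v\ne0$. By Lemma 4, we may move the $b_j$ slightly so that $L(x,b_j)v=\mathbf R^d$ for all $j$. Both tuples remain transversal. Let $p\in V$ be the new value of $T$. Then $L(p,a_j)=\mathrm{Mat}$, and
$$L(p,b_j)\supseteq L(x,b_j)L(p,x)=\mathrm{Mat},$$
where the product denotes the span of all products.

By (β), there are circuits $\alpha_j,\beta_j$ of one variable, with $\alpha_j(p)=a_j$ and $\beta_j(p)=b_j$, such that
$$f(x',x'')=T\bigl(\alpha_1(x'),\dots,\alpha_d(x'),\beta_1(x''),\dots,\beta_d(x'')\bigr)$$
has both partial derivatives invertible at $(p,p)$. This is (M). Finally, $S_p\supseteq R(p,p)$ spans $\mathrm{Mat}$ by Lemma 5. ∎

Take this $p$ as the origin. Let $W\subseteq U$, $P$ and $Q$ be as in Section 2.

**LEMMA 7.** *Condition (G) holds at $p$.*

**PROOF.** Let $C$ be the closure of $\operatorname{conv}S$. Suppose first that $C$ contains a line with direction $Y\ne0$. The directions of lines in a closed convex set, together with zero, form a subspace. Here that subspace contains all $sYs'$ with $s,s'\in S$, and these span $\mathrm{Mat}$. So $C=\mathrm{Mat}$, and therefore $\operatorname{conv}S=\mathrm{Mat}$.

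Suppose instead that $C$ contains no line. Its recession cone is then pointed, so some nonzero linear functional $\lambda$ exceeds $1$ on all unit vectors of that cone. Every limiting direction of $C$ at infinity lies in the cone. Hence, for some constant $c$,
$$\lambda(s)\ge|s|-c\qquad(s\in C).$$

Let $t$ be a circuit of one variable, with $x,t(x)\in W$. By (1), $s=Q(t(x))Dt(x)P(x)$ lies in $S$, and
$$A\,Dt(x)\,A=AQ(t(x))^{-1}\,s\,P(x)^{-1}A.$$
The factors on either side of $s$ tend to $I$ as $W$ shrinks. So for $W$ small enough, independently of $t$, we have $|\lambda(A\,Dt(x)A)-\lambda(s)|\le|s|$. Thus
$$\lambda(A\,Dt(x)\,A)\ge-c.$$

Given any matrix $Y$, let $t$ tend uniformly to $x\mapsto Yx$ on a small ball about $0$. Average the last inequality against a smooth probability density supported in that ball. Integration by parts shows that the average of $Dt$ tends to $Y$. So $\lambda(AYA)\ge-c$ for every $Y$, which is impossible for $\lambda\ne0$. ∎

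**LEMMA 8.** *Condition (N) holds at $p$.*

**PROOF.** On a closed ball about $0$ inside $W$, approximate the fold $(x_1,\dots,x_d)\mapsto(|x_1|,x_2,\dots,x_d)$ by a circuit $t$ with values in $W$. By (D), $\det Dt$ takes both signs in the open ball. So the rank of $Dt$ is not locally constant.

If (N) failed, each circuit $\rho_{t(x)}\circ t\circ\tau_x$ would be linear near $0$ in a $C^1$ chart. It would then have constant rank near $0$, and $t$ would have constant rank near each $x$. This is a contradiction. ∎

Theorem 1 is proved.

**COROLLARY 1.** *A locally universal family of $C^2$ gates has a finite subfamily that is locally universal, and remains so when its members are replaced by any $C^2$ gates sufficiently close to them in the topology of $C^1$ convergence on compact sets.*

**PROOF.** Take $p$ and $f$ as in Theorem 1. By the implicit function theorem, we can choose $W$ so that, for all $\tilde f$ sufficiently $C^1$-close to $f$, the circuits $\tilde\tau_x,\tilde\rho_x$ exist for all $x\in W$ and have derivatives close to $P(x),Q(x)$.

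By Lemma 3, choose finitely many circuits $g_i$ fixing $p$ such that the convex hull of the matrices $A\,Dg_i(p)$ contains the ball $\|s\|\le3$. Take $t$ from Lemma 8. The circuits $f,g_i,t$ involve finitely many gates. Perturb these gates, and mark the resulting circuits with a tilde.

The circuit $\tilde\rho_{\tilde f(p,p)}\circ\tilde f$ satisfies (M). The circuits $\tilde\rho_{\tilde g_i(p)}\circ\tilde g_i$ show that $\operatorname{conv}\tilde S$ contains the ball $\|s\|\le2$. Since $\operatorname{conv}\tilde S$ is a semigroup, (G) follows. The Jacobian of $\tilde t$ still takes both signs, so the proof of Lemma 8 gives (N). ∎

## 5. APPROXIMATION ON THE WHOLE SPACE

Suppose the family is universal on $U$, and that for every compact $C\subset M$ there are two circuits of one variable:

- a circuit $\kappa$ that maps $C$ injectively into $U$;
- a circuit $\eta$ that maps a subset of $U$ homeomorphically onto $C$.

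Then the family is universal on $M$. Indeed, for $C$ large enough, a continuous map on a compact $K\subset M^n$ has the form $\eta(\Phi(\kappa(x_1),\dots,\kappa(x_n)))$. Here $\Phi$ is a continuous map from a compact subset of $U^n$ to $U$.

Our first application shows that curvature can replace the activation function. Networks on these spaces that do use an activation function were treated in [14].

**THEOREM 3.** *Let $M$ be a complete, simply connected Riemannian manifold of nonpositive curvature and dimension $d\ge2$. Suppose all sectional curvatures are negative at some point $p$. Then the geodesic midpoint $m(x,y)$ and the reflection $r(x,y)=\exp_x(-\exp_x^{-1}y)$ form a universal family on $M$.*

**PROOF.** Both gates are smooth, and $m$ satisfies (M) at $p$ with $A=B=I/2$. In normal coordinates at $p$, the circuits $m(p,x)$, $r(x,p)$ and $r(p,x)$ are multiplication by $1/2$, $2$ and $-1$. The iterates of the first two supply $\kappa$ and $\eta$. Since $-2I\in S$, the set $\operatorname{conv}S$ equals the linear span of $S$, which is an algebra.

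For $v\in T_pM$, the circuit
$$g_v(x)=m\bigl(m(x,\exp_pv),\,m(x,\exp_p(-v))\bigr)$$
fixes $p$. Let $R_v$ be the Jacobi operator at $p$. In a parallel frame along $\exp_p(sv)$, $|s|\le1$, Jacobi fields satisfy $J''=-(R_v+O(|v|^3))J$. On an interval of length one, their value at the midpoint is $I+R_v/8$ times the mean of their end values, up to terms of order $|v|^3$. Applying this twice gives
$$Dg_v(p)=\tfrac12I+\tfrac18R_v+O(|v|^3).$$
So every $R_v$ lies in the span of $S$.

For $v\ne0$, the operator $R_v$ is symmetric with kernel $\mathbf Rv$. The orthogonal projection onto $\mathbf Rv$ is therefore a polynomial in $R_v$. These projections generate $\mathrm{Mat}$, which proves (G).

In a linearizing chart we would have $m(x,y)=(x+y)/2$ near $(p,p)$. Then $Dg_v(p)=I/2$ for all small $v$, contradicting $R_v\ne0$. So (N) holds, and Theorem 1 applies. ∎

In general, the passage to the whole space depends on arithmetic.

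**THEOREM 4.** *Let $H(x_1,\dots,x_k)$ be a homogeneous polynomial with integer coefficients in which every variable occurs. On $M=\mathbf R$, the family*
$$\mathcal F_H=\{-x,\quad x+1,\quad x_1^2+\dots+x_5^2,\quad H\}$$
*is always locally universal. It is universal on $\mathbf R$ if and only if $H$ has a zero in $\mathbf Z^k\setminus\{0\}$.*

For example, $H=x^3-8y^3$ gives a universal family on $\mathbf R$, and $H=x^3-2y^3$ does not.

**PROOF.** Take $p=1/2$ and $f=x^2+y^2$, which gives (M). The circuit $f(1-x,1-x)$ fixes $p$ with slope $-2$, which gives (G). The circuit $f(x,1-x)$ fixes $p$ with slope $0$ but is not locally constant, which gives (N). So the family is universal on an interval $U$ containing $1/2$.

Suppose $H$ has no nontrivial integer zero. We claim that every nonconstant circuit of one variable is a polynomial with an integer leading coefficient. The first two gates preserve this property. Now substitute circuits of maximal degree $D\ge1$ into one of the two forms. Their coefficients at $x^D$ make up a nonzero integer vector. The value of the form at this vector is a nonzero integer, and it is the new leading coefficient.

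By Chebyshev's theorem, such a polynomial has supremum norm at least $2$ on $[-2,2]$. This is the classical obstruction to approximation by integer polynomials [15]. Every circuit, constant or not, is therefore at distance at least $1$ from $x/2$ on that interval.

Conversely, let $H(a)=0$ with $a\in\mathbf Z^k\setminus\{0\}$. All integer translations are circuits. The iterates of $2x^2$ map a short interval $[1/2,1/2+\varepsilon]\subset U$ homeomorphically onto arbitrarily long intervals. Together these supply $\eta$. It remains to construct $\kappa$.

Suppose $ny^D$ is a circuit for all integers $0\le n\le N$. By Lagrange's four-square theorem, $ny^{2D}$ is then a sum of four squares of circuits for $0\le n<(N+1)^2$. Start from $N=D=1$ and iterate, using the fifth square at the last step to add a constant. For a large power of two $D\ge2$ and all $\delta_i,c_i\ge0$, we obtain circuits
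$$u_i(x)=a_i(x^2+\delta_i)^D\pm c_i.$$
The sign is that of $a_i$, and is plus if $a_i=0$. Put $\Phi(x;\delta,c)=H(u_1(x),\dots,u_k(x))$. Then $\Phi(x;0,0)\equiv0$.

We check that the polynomial $\Phi$ depends on $x$. Otherwise, comparing $x=0$ with $x=1$ would give $H(u+w(\delta))=H(u)$ for all real $u$ and $\delta$, where
$$w_i(\delta)=a_i\bigl((1+\delta_i)^D-\delta_i^D\bigr).$$
Differentiate in $\delta_i$ for an index with $a_i\ne0$. This gives $\partial_iH\equiv0$, contrary to the hypothesis.

Fix positive $\delta,c$ with $\partial_x\Phi(x;\delta,c)\not\equiv0$, and put $h_\varepsilon(x)=\Phi(x;\varepsilon\delta,\varepsilon c)$. As $\varepsilon\downarrow0$, uniformly on compact sets,
$$h_\varepsilon\to0,\qquad h_\varepsilon'(x)=\varepsilon^\nu\bigl(q(x)+O(\varepsilon)\bigr),$$
for some $\nu\ge1$ and some nonzero polynomial $q$.

Translate a given compact interval by an integer so that it contains no zero of $q$. For small $\varepsilon$, the circuit $h_\varepsilon$ maps it injectively into a small neighborhood of $0$. The circuit $(y+1)^2-1/2$ maps that neighborhood injectively into $U$. The composition is $\kappa$. ∎

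It was recently proved that no algorithm decides whether a polynomial with integer coefficients has a rational zero ([16]; see also [17, Corollary 1.2]). We use this result only in the following corollary.

**COROLLARY 2.** *No algorithm decides whether four given polynomials with integer coefficients, together with real constants, form a universal family on $\mathbf R$. This remains true for families known to be locally universal.*

**PROOF.** We use R. M. Robinson's reduction to homogeneous equations (see [18]). Let $F(y_1,\dots,y_n)$ be an integer polynomial of degree $m\ge1$, with homogenization $F^*(y_0,\dots,y_n)$. Put
$$H=(F^*)^4+(u^2-2v^2-y_0^2)^{2m}+\Bigl(u^2-\sum_{i=1}^ny_i^2-\sum_{j=1}^4z_j^2\Bigr)^{2m}.$$
This form is positive at each coordinate vector, so every variable occurs in it.

At an integer zero with $y_0=0$ we have $u=v=0$, and then all variables vanish. So a nontrivial integer zero of $H$ gives a rational zero of $F$.

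Conversely, a rational zero of $F$ gives an integer zero of $F^*$ with $y_0\ne0$. Pell's equation gives solutions of $u^2-2v^2=y_0^2$ with $u$ arbitrarily large, and the four-square theorem then supplies the $z_j$.

By Theorem 4, $\mathcal F_H$ is universal on $\mathbf R$ exactly when $F$ has a rational zero. ∎

## 6. DISCUSSION

Gorban's theorem identifies one source of universality, namely linear operations together with a nonlinearity. Theorem 1 shows that for $C^2$ gates with constants there is, infinitesimally, no other. Any locally universal family realizes all linear maps as small-signal responses at some operating point. To verify the criterion it is enough to exhibit finitely many circuits and inspect their values and first derivatives, as in Corollary 1.

The restriction to an operating range is harmless when signals can be rescaled at the input and output. Corollary 2 shows that it cannot be removed in favor of any decidable condition, even for polynomials.

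We have not estimated the size of the circuits. Nor do we obtain the proof without rings requested at the end of [3], since Theorem 2 still passes through the Stone–Weierstrass theorem. It remains open whether there is a comparable necessary and sufficient condition for gates that are only Lipschitz or continuous.
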